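# Coercivity and generalized proximal algorithms without summable errors: a sharp logarithmic bound for composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact proximal algorithm with quasi distances of Papa Quiroz, Soubeyran and Oliveira (Ann Oper Res 321: 451–467, 2023), whose accumulation points are critical when the scalar errors are summable. We keep their other assumptions: the objective is coercive, lower semicontinuous and continuous on its domain, the quasi distance is dominated by the norm, and the proximal parameters are bounded above and away from zero. We remove summability for objectives $g\circ F+P$ on $\mathbb R^n$, $n\ge2$, where $F$ is of class $C^{n-1,1}$, $g$ is locally Lipschitz and semialgebraic, and $P$ is lower semicontinuous and semialgebraic. If the errors tend to zero, however slowly, every accumulation point in the domain is critical. If they are only bounded by a small $\epsilon$, the values oscillate asymptotically by $O(\log^{-n}(1/\epsilon))$, and every accumulation point has a subgradient of norm $O(\log^{-n/2}(1/\epsilon))$. Both orders are optimal in the worst case, and $C^{n-1,1}$ cannot be replaced by $C^{n-1,\alpha}$ with $\alpha<1$. An application concerns a traveler who optimizes each move only approximately.

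**Keywords** Proximal point methods · Nonsummable errors · Coercivity · Quasi distances · Quantitative Sard theorem · Traveler problem

## 1 Introduction

To minimize a function $f$ on $\mathbb R^n$, the proximal point method of Martinet (1970) moves from $x^k$ to a minimizer of $f+(\lambda_{k+1}/2)\|\cdot-x^k\|^2$. In behavioral models, going from $x$ to $y$ need not cost the same as coming back, and a quasi distance $q$ takes the place of the norm.

Moreno et al. (2011) proved that bounded sequences of the resulting exact method converge under a Kurdyka–Łojasiewicz (KL) condition. Bento and Soubeyran (2015) treated relative errors. Papa Quiroz et al. (2023) dropped the KL condition and admitted scalar errors $\epsilon_k$, both in the descent inequality and in the subdifferential. They called their algorithm (IPAQ). Their main result, Theorem 4.3, states that accumulation points are critical for a coercive lower semicontinuous $f$ that is continuous on its domain, provided that

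$$\sum_k\epsilon_k<+\infty. \tag{1.1}$$

Condition (1.1) excludes $\epsilon_k=1/k$, and it excludes every computation at fixed precision. In this paper we ask what remains true without it. Under the other assumptions of that theorem we obtain three results.

1. If the set of critical values of $f$ has empty interior, then $\epsilon_k\to0$ suffices for the criticality of all accumulation points in $\operatorname{dom}f$ (Theorem 4.1).
2. Let $n\ge2$ and $f=g\circ F+P$, with $F\in C^{n-1,1}$, $g$ locally Lipschitz semialgebraic, and $P$ lower semicontinuous semialgebraic. Then item 1 applies. Moreover, if $\epsilon_k\le\epsilon$ for all $k$ and $\epsilon$ is small, every accumulation point $\bar x$ satisfies
$$\operatorname{dist}(0,\partial f(\bar x))\le \frac{C}{\log^{n/2}(1/\epsilon)}. \tag{1.2}$$
This is our main result (Theorem 5.2).
3. The order in (1.2) is optimal in the worst case for every $n\ge2$ (Theorem 6.1). For $C^{n-1,\alpha}$ functions with $\alpha<1$, vanishing errors can produce noncritical accumulation points. For general $f$ and $n\ge 2$, every nonsummable error sequence can produce them (Theorem 6.2).

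Let us compare this with earlier work. KL frameworks with additive errors, such as Qiu et al. (2024), give convergence of the whole sequence but require more than (1.1). Nonsummable errors have been treated by regularization for monotone problems (Le et al., 2026) and by fixed point arguments (Lauga & Vaiter, 2026). For gradient-type methods, persistent errors were studied by Solodov and Zavriev (1998).

The closest results known to us are those of Tadić and Doucet (2017), for objectives with more than $n$ derivatives, and of Bolte et al. (2024), for Lipschitz semialgebraic objectives. Both give bounds that are powers of the error. We work at the limiting smoothness $C^{n-1,1}$ and allow nonsmooth compositions and constraints. In this class no power bound holds uniformly.

The main tool is a quantitative Sard theorem for composite functions (Theorem 5.1). Qualitative Sard theorems are due to Bates (1993) for $C^{n-1,1}$ functions, and to Barbet et al. (2013) for continuous selections of smooth functions. The estimates of Yomdin (1983) give no decay at smoothness $n$. Altaf and Csörnyei (2025) found that $\int_0^1\omega(r)^{-1/n}dr=\infty$ is the condition under which functions with modulus of continuity $\omega$ on subsets of $\mathbb R^n$ have null image. Lemma 2.2 is a finite counterpart of their result, included with a direct proof.

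Section 2 collects the tools and Sect. 3 states the assumptions. Sections 4 and 5 analyze the algorithm for lower semicontinuous and for composite functions. Section 6 shows that the results are sharp. Section 7 treats the traveler problem, and Sect. 8 concludes.

## 2 Basic facts

We write $|E|$ for Lebesgue measure and $\mathcal N_r(E)=\{x:\operatorname{dist}(x,E)\le r\}$, with $\operatorname{dist}(x,\emptyset)=+\infty$. A map is $C^{k,\alpha}$ if its derivatives of order $k$ are locally $\alpha$-Hölder. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Fréchet and limiting subdifferentials

**Definition 2.1** Let $f$ be proper and lower semicontinuous, $x\in\operatorname{dom}f$ and $\epsilon\ge0$. Put
$$\hat\partial_\epsilon f(x)=\Big\{v:\liminf_{y\to x,\ y\ne x}\frac{f(y)-f(x)-\langle v,y-x\rangle}{\|y-x\|}\ge-\epsilon\Big\}.$$
The set $\partial_\epsilon f(x)$ consists of the limits of $v^l\in\hat\partial_\epsilon f(x^l)$ with $x^l\to x$ and $f(x^l)\to f(x)$. For $\epsilon=0$ we write $\hat\partial f$ and $\partial f$. These sets are empty outside $\operatorname{dom}f$. We put $s_f(x)=\operatorname{dist}(0,\partial f(x))$. If $s_f(x)=0$, then $x$ is a critical point and $f(x)$ is a critical value.

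We use the following facts (Rockafellar & Wets, 1998, 8.7, 9.13, 10.6 and 10.10). The graph of $\partial f$ is closed along sequences with $x^l\to x$ and $f(x^l)\to f(x)$. Subgradients of an $L$-Lipschitz function have norm at most $L$. If $F$ is $C^1$, $g$ is locally Lipschitz and $P$ is proper and lower semicontinuous, then

$$\partial(g\circ F+P)(x)\subset DF(x)^T\partial g(F(x))+\partial P(x). \tag{2.1}$$

**Lemma 2.1** *If $v\in\partial_\epsilon f(x)$, then $s_f(x)\le\|v\|+\epsilon$.*

*Proof* If $v\in\hat\partial_\epsilon f(x)$, then $v\in\hat\partial(f+\epsilon\|\cdot-x\|)(x)$. By (2.1), $v$ is within $\epsilon$ of $\partial f(x)$. The general case follows from the closedness of the graph. □

### 2.2 Quasi distances

**Definition 2.2** A quasi distance is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality, and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.

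If $q(x,y)\le\beta\|x-y\|$ for all $x,y$, the triangle inequality shows that $q$ is $\beta$-Lipschitz in each variable.

### 2.3 Semialgebraic functions

We need four standard facts. For (S1) and (S2) see van den Dries and Miller (1996), for (S3) see Bolte et al. (2007), and for (S4) see Yomdin and Comte (2004, Chap. 5).

**(S1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic. This includes graphs of subdifferentials. A positive semialgebraic function of $\rho>0$ is at least $\rho^N$ for some $N$ and all small $\rho$.

**(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of curves, each domain splits into a uniformly bounded number of points and open intervals. On each interval the curve is $C^1$, has monotone coordinates, and stays in one member of a prescribed finite semialgebraic partition.

**(S3)** Let $\phi$ be proper, lower semicontinuous and semialgebraic, and let $k\ge1$. Then $\operatorname{dom}\phi$ has a finite semialgebraic $C^k$ stratification such that $\phi$ is $C^k$ on each stratum $S$. For $y\in S$, every $v\in\partial\phi(y)$ projects on the tangent space $T_yS$ to the gradient of $\phi|_S$.

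**(S4)** If $\Sigma\subset\mathbb R^n$ is semialgebraic of dimension less than $n$ and $B$ is a ball, then $|\mathcal N_\rho(\Sigma)\cap B|\le C\rho$ for all $\rho>0$.

### 2.4 A packing estimate

In this subsection $n\ge2$, and constants depend only on $n$.

**Lemma 2.2** *Let $x_1,\dots,x_N\in\mathbb R^n$, $N\ge2$, satisfy $\|x_i-x_j\|^n\ge|i-j|$ for all $i,j$. Then their diameter $D$ satisfies $D^n\ge cN\log^nN$.*

*Proof* For $t\in\mathbb R$ define the locally Lipschitz function
$$G_t(x)=\min_i\{|i-t|+2^{n+1}\|x-x_i\|^n\}.$$
Given $x$, let $x_j$ be a nearest point and $d=\|x-x_j\|$. Let $i$ attain the minimum and put $r=\|x-x_i\|\ge d$. Since $|i-j|\le(2r)^n$,
$$|j-t|+2^nr^n\le G_t(x)\le|j-t|+2^{n+1}d^n.$$
Hence $r^n\le2d^n$, and so $\|\nabla G_t(x)\|\le Cd^{n-1}$ wherever the gradient exists. With $\alpha=2-1/n>1$ we obtain, for almost every $x$,

$$\int_{\mathbb R}\frac{\|\nabla G_t(x)\|}{G_t(x)^{\alpha}}\,dt\le C\int_{\mathbb R}\frac{d^{n-1}\,dt}{(|j-t|+d^n)^\alpha}\le C. \tag{2.2}$$

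Put $V_t(s)=|\{G_t<s\}|$ and $u(s)=\inf_{t\in[1,N]}(V_t(s)/s)^{1/n}$. For $s\ge1$ and $t\in[1,N]$, the set $\{G_t<s\}$ contains a ball of radius $cs^{1/n}$ centered at a point $x_i$ with $|i-t|\le1/2$. Thus $u(s)\ge c_0>0$ for $s\ge1$.

For $t\in[1,N]$, the isoperimetric inequality gives
$$\mathcal H^{n-1}(\{G_t=s\})\ge cV_t(s)^{1-1/n}\ge c\,u(s)^{n-1}s^{\alpha-1}.$$
By the coarea formula,

$$\int_1^Su(s)^{n-1}\frac{ds}{s}\le C\int_{\{G_t<S\}}\frac{\|\nabla G_t\|}{G_t^\alpha}\,dx. \tag{2.3}$$

Fix $t_0\in[1,N]$ and $1\le S\le N-1$. The interval $[1,N]\cap[t_0-S,t_0+S]$ has length at least $S$, and $\{G_t<S\}\subset\{G_{t_0}<2S\}$ for $t$ in it. Integrating (2.3) over this interval and using (2.2), we get
$$S\int_1^Su(s)^{n-1}\frac{ds}s\le CV_{t_0}(2S).$$
Write $u_m=u(2^m)$. Since $su(s)^n$ is nondecreasing, it follows that
$$u_{m+1}^n\ge c_1\sum_{i=0}^{m-1}u_i^{n-1}\qquad\text{whenever }2\le2^m\le N-1.$$

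Let $c_2=\min\{c_0/2,\ c_1/(n3^n)\}$. We claim that $u_m\ge c_2(m+1)$ whenever $2^m\le2(N-1)$. This is clear for $m=0,1$. The induction step is
$$u_{m+1}^n\ge c_1c_2^{n-1}m^n/n\ge c_2^n(3m)^n\ge c_2^n(m+2)^n.$$

Finally, choose $m$ with $N\le2^m\le2(N-1)$. As $N-1\le D^n$, the set $\{G_1<2^m\}$ lies in the ball of center $x_1$ and radius $2D$. Therefore $CD^n\ge2^mu_m^n\ge cN\log^nN$. □

**Proposition 2.1** *Let $E\subset\mathbb R^n$ have diameter at most $D$. Suppose that $\phi:E\to\mathbb R$ satisfies $|\phi(x)-\phi(y)|\le M\|x-y\|^n+\eta$ on $E$, where $0<\eta\le MD^n/2$. Then*
$$|\mathcal N_\eta(\phi(E))|\le\frac{CMD^n}{\log^n(MD^n/\eta)}.$$

*Proof* Put $R=MD^n/\eta\ge2$. Let $\phi(x_1)<\dots<\phi(x_N)$ be a maximal $2\eta$-separated subset of $\phi(E)$. The measure to be estimated is at most $6N\eta$, so it suffices to prove $N\le CR/\log^nR$. This is clear if $N\le\sqrt R$. Otherwise, note that $(M/\eta)\|x_i-x_j\|^n\ge|i-j|$. After rescaling, Lemma 2.2 gives $R\ge cN\log^nN\ge c2^{-n}N\log^nR$. □

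## 3 The problem

We consider $\min\{f(x):x\in\mathbb R^n\}$, where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The first four assumptions below are those of Papa Quiroz et al. (2023).

**(H₁)** $f$ is proper and lower semicontinuous.

**(H₁)′** $f$ satisfies (H₁), and its restriction to $\operatorname{dom}f$ is continuous.

**(H₂)** $f(x)\to+\infty$ as $\|x\|\to\infty$.

**(H₃)** $q$ is a quasi distance with $q(x,y)\le\beta\|x-y\|$ for some $\beta>0$.

**(H₄)** $n\ge2$ and $f=g\circ F+P$, where $F:\mathbb R^n\to\mathbb R^m$ is $C^{n-1,1}$, $g:\mathbb R^m\to\mathbb R$ is locally Lipschitz and semialgebraic, and $P$ is proper, lower semicontinuous and semialgebraic.

Assumption (H₄) implies (H₁). The integer $m$ is arbitrary, and $F$ need not be semialgebraic. For instance, $f$ may be a maximum of finitely many $C^{n-1,1}$ functions, or $\|F(x)\|_1$, plus the indicator function of a closed semialgebraic set. Such functions need not have the KL property.

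Throughout the paper, $0<\lambda_-\le\lambda_k\le\lambda_+<\infty$.

## 4 The algorithm (IPAQ) with vanishing errors for lower semicontinuous functions

We recall the algorithm of Papa Quiroz et al. (2023), leaving out condition (1.1).

**IPAQ**

**Initialization:** Fix $x^0\in\operatorname{dom}f$, $\sigma>0$, parameters $\lambda_k$ and errors $\epsilon_k>0$.

**Main Step:** Find $x^{k+1}$, $\varphi^{k+1}\in\partial_{\epsilon_{k+1}}f(x^{k+1})$ and $\psi^{k+1}\in\partial q(x^k,\cdot)(x^{k+1})$ such that, with $q_k=q(x^k,x^{k+1})$,
$$f(x^{k+1})\le f(x^k)-\frac{\lambda_{k+1}}2q_k^2+\epsilon_{k+1},\qquad\|\varphi^{k+1}+\lambda_{k+1}q_k\psi^{k+1}\|\le\sigma q_k.$$

**Stop Criterion:** Stop when $x^{k+1}=x^k$ or $x^{k+1}$ is critical.

We consider infinite sequences. Put $a=\lambda_-/2$ and $b=\sigma+\beta\lambda_+$. Under (H₃) we have $\|\psi^{k+1}\|\le\beta$, so the main step and Lemma 2.1 give

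$$f(x^{k+1})\le f(x^k)-aq_k^2+\epsilon_{k+1},\qquad s_f(x^{k+1})\le bq_k+\epsilon_{k+1}. \tag{4.1}$$

The next proof uses a noncritical value as a barrier. This idea is familiar from stochastic approximation; see Benaïm et al. (2005).

**Theorem 4.1** *Assume (H₁)′, (H₂), (H₃) and $\epsilon_k\to0$. Let $\{x^k\}$ be generated by (IPAQ).*

*(i) Every number strictly between $\liminf f(x^k)$ and $\limsup f(x^k)$ is a critical value.*

*(ii) If $\{f(x^k)\}$ has a finite limit, as it does under (1.1), then $\{x^k\}$ is bounded and all its accumulation points are critical.*

*(iii) If the set of critical values has empty interior, then $\{f(x^k)\}$ has a limit in $\mathbb R\cup\{+\infty\}$, and every accumulation point in $\operatorname{dom}f$ is critical.*

*Proof* By (H₁)′ and (H₂), the sublevel sets of $f$ are compact and $f$ is continuous on each of them. In particular, $f$ is bounded below.

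(i) Let $t$ be such a number. For infinitely many $k$ we have $f(x^k)\le t<f(x^{k+1})$. Along these indices, (4.1) gives $f(x^{k+1})\to t$, $q_k\to0$ and $s_f(x^{k+1})\to0$. A subsequence of these points $x^{k+1}$ converges, and its limit is a critical point with value $t$.

(ii) Under (1.1), the sequence $f(x^k)+\sum_{j>k}\epsilon_j$ is nonincreasing, so $\{f(x^k)\}$ converges. Whenever the limit is finite, the iterates lie in a sublevel set, and (4.1) gives $q_k\to0$ and $s_f(x^k)\to0$. The closedness of the graph of $\partial f$ gives the claim.

(iii) The limit exists by (i). If some accumulation point lies in $\operatorname{dom}f$, the limit is finite by (H₁)′, and (ii) applies. □

**Remark 4.1** Part (ii) contains Theorem 4.3 of Papa Quiroz et al. (2023), since a critical point is also a generalized limiting critical point in their sense. Their Proposition 4.1(iv) bounds $\|x^{k+1}-x^k\|$ by a multiple of $q_k$, which (H₃) does not provide. The proof above avoids that step.

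For errors that do not vanish, we need a quantitative form of the barrier argument.

**Lemma 4.1** *Let $\{u_k\}$ be bounded below, with $u_0\le T$ and $u_{k+1}\le u_k-c_k+\epsilon$, where $c_k\ge0$ and $0<\epsilon\le1$. Put $E=\{u_{k+1}:u_k<u_{k+1}\le T+2\}$, and suppose that $|\mathcal N_\epsilon(E)|\le W<1$. Then $u_l\le u_k+W$ for all $l\ge k$, and $\limsup c_k\le W+\epsilon$.*

*Proof* Let $k<l$ and $u_k\le t<\min\{u_l,T+1\}$. For some $j$ we have $u_j\le t<u_{j+1}\le t+\epsilon$, so $t\in\mathcal N_\epsilon(E)$. Hence $\min\{u_l,T+1\}\le u_k+W$. Taking $k=0$ shows that $u_l<T+1$ for all $l$, and the first assertion follows. It implies $\limsup u_k-\liminf u_k\le W$, which gives the second. □

## 5 The algorithm (IPAQ) with persistent errors for composite functions

In this section we assume (H₄) and fix a closed ball $B$. Constants may depend on $n,m,g,P,B$. They depend on $F$ only through its $C^{n-1,1}$ norm on a fixed neighborhood of $B$.

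The first lemma combines the Taylor approximation method of Yomdin (1983) with a curve argument in the spirit of Kurdyka (1998).

**Lemma 5.1** *Let $Q$ be a cube of side $r\le1$ that meets $B$. Then $\{f(x):x\in Q,\ s_f(x)\le r^{n-1}\}$ is covered by at most $C$ intervals of length $Cr^n$.*

*Proof* Let $\pi$ be the Taylor polynomial of $F$ of degree $n-1$ at the center of $Q$. Let $V$ be the set of numbers $t=g(\pi(x)+\xi)+P(x)$ for which there are $v\in\partial g(\pi(x)+\xi)$ and $w\in\partial P(x)$ with
$$x\in Q,\qquad\|\xi\|\le C_0r^n,\qquad\|v\|\le C_0,\qquad\|D\pi(x)^Tv+w\|\le C_0r^{n-1}.$$
For a suitable $C_0$, the set in the statement lies in $V$: take $\xi=F(x)-\pi(x)$ and use (2.1).

These conditions are semialgebraic jointly in the variables, the cube and the coefficients of $\pi$. By (S2) we can select $(x,\xi,v,w)$ as a function of $t\in V$, and split $V$ into at most $C$ points and open intervals. On each interval, $x$ and $\xi$ are $C^1$ with monotone coordinates, $x$ stays in one stratum of $P$, and $\pi(x)+\xi$ stays in one stratum of $g$. Differentiating in $t$ and using (S3), we get
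$$1=\langle D\pi(x)^Tv+w,\dot x\rangle+\langle v,\dot\xi\rangle\le C_0r^{n-1}\|\dot x\|+C_0\|\dot\xi\|.$$
By monotonicity, the curves $x$ and $\xi$ have lengths at most $Cr$ and $Cr^n$. So the interval has length at most $Cr^n$. □

The next proof separates points according to their first derivative that is not small, as in the classical argument of Morse (1939).

**Theorem 5.1** *Assume (H₄), and let $Z_\delta=\{x\in B:s_f(x)\le\delta\}$. For all small $\delta>0$,*

$$|\mathcal N_\delta(f(Z_\delta))|\le\frac C{\log^n(1/\delta)}. \tag{5.1}$$

*Proof* Put $r=\delta^{1/n}$ and $\mu(E)=|\mathcal N_\delta(f(E))|$ for $E\subset Z_\delta$. The set function $\mu$ is subadditive. A set $E$ meets at most $Cr^{-n}|\mathcal N_r(E)|$ cubes of a grid of side $r$, so Lemma 5.1 gives

$$\mu(E)\le C|\mathcal N_r(E)|. \tag{5.2}$$

*Step 1: smooth models of $f$.* Apply (S3) with $k=n+2$. Let $U$ be the union of the $n$-dimensional strata of $P$, and let $\Sigma=\overline{\operatorname{dom}P}\setminus U$. The set $\Sigma$ is closed and has dimension less than $n$.

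Let $X_d$ be the union of the strata of $g$ of dimension at most $d$. These sets are closed, with $X_{-1}=\emptyset$ and $X_m=\mathbb R^m$. The manifold $S_d=X_d\setminus X_{d-1}$ has an open semialgebraic neighborhood on which the nearest point projection $\Pi_d$ onto $S_d$ is $C^{n+1}$ and $\|D\Pi_d\|\le2$. Put $g_d=g\circ\Pi_d$ there. By (S3),

$$\nabla g_d(y)=D\Pi_d(y)^Tv\qquad(y\in S_d,\ v\in\partial g(y)). \tag{5.3}$$

Fix a closed ball $B'\supset\mathcal N_1(F(B))$. For $\rho>0$ consider the compact sets
$$K(\rho)=\{x\in B\cap\overline{\operatorname{dom}P}:\operatorname{dist}(x,\Sigma)\ge\rho\}\subset U,$$
$$K_d(\rho)=\{y\in B'\cap X_d:\operatorname{dist}(y,X_{d-1})\ge\rho/2\}\subset S_d.$$
By compactness and (S1), there is an integer $N\ge1$ such that the following holds for all $d$ and all small $\rho$. On the $\rho^N$-neighborhoods of these two sets, the function $P$, respectively the maps $\Pi_d$ and $g_d$, are $C^{n+1}$ with all derivatives up to order $n+1$ bounded by $\rho^{-N}$.

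Put $\ell=\rho^{N+1}$ and
$$u=g_d\circ F+P,\qquad w=F-\Pi_d\circ F.$$
Let $Q$ be a cube of side $\ell$ containing a point $x\in K(\rho)$ with $\operatorname{dist}(F(x),K_d(\rho))\le\ell$. Let $3Q$ be the concentric cube of side $3\ell$. For small $\rho$:

(a) $u$ and $w$ are $C^{n-1,1}$ on $3Q$, and their derivatives of orders $1,\dots,n$ are bounded by $1/\ell$;

(b) each derivative of $u$ of order $n$ has essential oscillation at most $C$ on $3Q$.

Indeed, the chain rule bounds the derivatives in (a) by $C\rho^{-N}$. For $|\alpha|=n$ it also shows that $\partial^\alpha u$ equals, almost everywhere, $\langle\nabla g_d(F),\partial^\alpha F\rangle$ plus a $C\rho^{-N}$-Lipschitz function. The first term is bounded independently of $\rho$, because $g$ is locally Lipschitz and $\|D\Pi_d\|\le2$. This proves (b).

Define $\tau_{n-1}=\ell^{2n}$ and $\tau_{i-1}=\tau_i^4$ for $1\le i\le n-1$. Thus $\tau_0$ is a fixed power of $\rho$. The map $\partial g$ is locally bounded and has closed graph. So (5.3), compactness and (S1) give an integer $A\ge2$ such that, for small $\rho$, we have $\rho^A\le\tau_0$ and

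$$\|\nabla g_d(y)-D\Pi_d(y)^Tv\|\le\tau_0\quad\text{if }\operatorname{dist}(y,K_d(\rho))\le\rho^A\text{ and }v\in\partial g(y). \tag{5.4}$$

*Step 2: splitting $Z_\delta$.* Put $\rho_m=r$ and $\rho_{d-1}=\rho_d^{1/A}$ for $d=m,\dots,0$. All these numbers are fixed positive powers of $\delta$. By (5.2) and (S4),

$$\mu(Z_\delta\cap\mathcal N_{\rho_{-1}}(\Sigma))\le C\rho_{-1}. \tag{5.5}$$

Assign every other point $x\in Z_\delta$ to the set $Z^d$, where $d$ is the least index with $\operatorname{dist}(F(x),X_d)\le\rho_d$.

Fix $d$ and use Step 1 with $\rho=\rho_{d-1}$. Note that $\delta\le r\le\rho_d=\rho^A\le\tau_0$. Every $x\in Z^d$ lies in $K(\rho)$. By the minimality of $d$, it also satisfies $\operatorname{dist}(F(x),K_d(\rho))\le\rho^A$.

By (2.1) there is $v\in\partial g(F(x))$ with $\|DF(x)^Tv+\nabla P(x)\|\le\delta$. Since
$$DF(x)^Tv=Dw(x)^Tv+DF(x)^TD\Pi_d(F(x))^Tv,$$
inequality (5.4) and the local Lipschitz property of $g$ yield

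$$\|w\|\le\tau_0,\qquad|f-u|\le C\tau_0,\qquad\|\nabla u\|\le C(\|Dw\|+\tau_0)\qquad\text{on }Z^d. \tag{5.6}$$

Now fix a cube $Q$ of a grid of side $\ell$ that meets $Z^d$. Properties (a) and (b) hold for $Q$.

*Step 3: points where some derivative is not small.* Let $\omega$ be a $C^{1,1}$ function on $3Q$ whose first and second derivatives are bounded by $1/\ell$. Let $\tau\in\{\tau_1,\dots,\tau_{n-1}\}$. We claim that

$$E=\{x\in Q:|\omega(x)|\le C\tau^4,\ |\partial_j\omega(x)|>\tau\}\quad\text{satisfies}\quad|\mathcal N_r(E)|\le C\ell|Q|. \tag{5.7}$$

Divide $Q$ into subcubes $Q'$ of side comparable to $c\tau\ell$, with $c$ small. If $Q'$ meets $E$, then $\partial_j\omega$ has constant sign and modulus at least $\tau/2$ on $3Q'$. Since $r\le\tau^4$, the set $\mathcal N_r(E\cap Q')$ lies in $3Q'\cap\{|\omega|\le C\tau^4/\ell\}$. It therefore meets each line in the $j$-th direction in length at most $C\tau^3/\ell$. So its volume is at most $C(\tau/\ell)^2|Q'|\le C\ell|Q'|$. Summing over $Q'$ proves (5.7).

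Apply (5.7) to the components of $w$, with $\tau=\tau_1$. Outside the exceptional sets, (5.6) gives $\|\nabla u\|\le C\tau_1$ on $Z^d\cap Q$. Then, for $i=1,\dots,n-2$ in turn, apply (5.7) to the derivatives of $u$ of order $i$, with $\tau=\tau_{i+1}$. By (5.2), we obtain $Z^d\cap Q=E_1\cup E_2$, where $\mu(E_1)\le C\ell|Q|$ and

$$|\partial^\alpha u|\le C\ell^{2n}\quad\text{on }E_2,\qquad1\le|\alpha|\le n-1. \tag{5.8}$$

*Step 4: the remaining points.* By (b), one of two cases occurs.

In the first case, some derivative $\partial_j\partial^\alpha u$ with $|\alpha|=n-1$ has constant sign and modulus at least $1$ almost everywhere on $3Q$. By (a) and (5.8), $|\partial^\alpha u|\le C\ell^{2n}$ on $\mathcal N_r(E_2)$. Slicing in the $j$-th direction gives $|\mathcal N_r(E_2)|\le C\ell|Q|$. Hence $\mu(E_2)\le C\ell|Q|$.

In the second case, all derivatives of $u$ of order $n$ are bounded by $C$ on $3Q$. Taylor's formula, (5.6) and (5.8) then give
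$$|f(x)-f(y)|\le C\|x-y\|^n+C\ell^{2n}\qquad(x,y\in E_2).$$
Since $\delta\le\ell^{2n}$, Proposition 2.1 with $D=\sqrt n\,\ell$ gives $\mu(E_2)\le C|Q|/\log^n(1/\ell)$.

Summing over the cubes $Q$, we get $\mu(Z^d)\le C/\log^n(1/\ell)\le C/\log^n(1/\delta)$. Adding these $m+1$ bounds to (5.5) proves (5.1). □

We can now prove the main result.

**Theorem 5.2** *Assume (H₂), (H₃) and (H₄), and let $T\in\mathbb R$. There are $C,\epsilon^*>0$ such that every sequence generated by (IPAQ) with $f(x^0)\le T$ and $\sup_k\epsilon_k\le\epsilon\le\epsilon^*$ is bounded and satisfies*

$$f(x^l)\le f(x^k)+\frac C{\log^n(1/\epsilon)}\quad\text{for all }l\ge k, \tag{5.9}$$

$$\limsup_{k\to\infty}\big(q(x^k,x^{k+1})+s_f(x^k)\big)\le\frac C{\log^{n/2}(1/\epsilon)}. \tag{5.10}$$

*If (H₁)′ also holds, then:*

*(i) every accumulation point of such a sequence satisfies (1.2);*

*(ii) for any starting point and any errors $\epsilon_k\to0$, every accumulation point in $\operatorname{dom}f$ is critical.*

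*Proof* Choose $B\supset\{f\le T+2\}$ and put $\delta=(1+b/\sqrt a)\sqrt\epsilon$, so that $\delta\ge\epsilon$. Suppose that $f(x^k)<f(x^{k+1})\le T+2$. By (4.1), $aq_k^2\le\epsilon$, and hence $x^{k+1}\in Z_\delta$.

By Theorem 5.1, for small $\epsilon$ we can apply Lemma 4.1 with $u_k=f(x^k)$, $c_k=aq_k^2$ and $W=C/\log^n(1/\epsilon)$. This gives (5.9), boundedness, and $\limsup aq_k^2\le W+\epsilon$. Now (5.10) follows from (4.1).

Under (H₁)′, assertion (i) follows from (5.10) and the closedness of the graph of $\partial f$. Letting $\delta\to0$ in (5.1), for each ball $B$, shows that the critical values form a null set. So (ii) follows from Theorem 4.1(iii). □

## 6 Sharpness of the convergence results

In this section $q(x,y)=\|x-y\|$, $\lambda_k=\sigma=1$, and $f$ is $C^1$. A move from $x$ to $y\ne x$ is a step of (IPAQ) with error $\epsilon$ whenever

$$f(y)+\tfrac12\|y-x\|^2<f(x)+\epsilon,\qquad\min\{\|\nabla f(y)\|,\ \|\nabla f(y)+y-x\|\}<\epsilon. \tag{6.1}$$

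To see this, take $\varphi=0$ or $\varphi=x-y$. The algorithm continues if $\nabla f(y)\ne0$.

We use the following case of Whitney's extension theorem (Stein, 1970, Chap. VI). Let $p=j+\alpha$, with $j\ge1$ an integer and $0<\alpha\le1$. Suppose that $|\nu|\le M$ and $|\nu(x)-\nu(y)|\le M\|x-y\|^p$ on a closed set $K$. Then $\nu$ has an extension to $\mathbb R^n$ whose $C^{j,\alpha}$ norm is at most $C(n,p)M$ and whose gradient vanishes on $K$.

Both examples descend from the function of Whitney (1935). The first uses an arrangement of boxes and segments like that of Lance and Thomas (1991).

**Theorem 6.1** *Let $n\ge2$. There are $c,C>0$ and a semialgebraic $C^{1,1}$ function $P$ of quadratic growth with the following property. For every small $\epsilon>0$ there is a $C^{n-1,1}$ function $F:\mathbb R^n\to\mathbb R$, with $F(0)=0$ and derivatives of orders $1,\dots,n$ bounded by $C$, such that (IPAQ) for $f=F+P$ with $\epsilon_k\equiv\epsilon$ has a periodic sequence starting at $0$ with*
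$$\limsup f(x^k)-\liminf f(x^k)\ge\frac c{\log^n(1/\epsilon)},$$
$$\min\{\limsup q_k,\ \limsup\|\nabla f(x^k)\|\}\ge\frac c{\log^{n/2}(1/\epsilon)}.$$

The constants of Theorem 5.2 are uniform over this family. Thus the orders in (1.2), (5.9) and (5.10) cannot be improved.

*Proof* Put $J=\lceil n\log_2(1/\epsilon)\rceil$, $\theta=1/J$ and $\kappa=\theta^{n/2}$.

*Step 1: an ascending chain.* The box of level $0$ is $[0,1]^n$. Split each box $Q$ of level $j<J$ into a lower box $Q_0$ and an upper box $Q_1$ by removing the central open slab of relative width $\theta$. Use the coordinate directions cyclically. As $(1-\theta)^J\ge1/4$, the sides of a box of level $j$ are comparable to $2^{-j/n}$.

Let $Q^-$ and $Q^+$ be the coordinatewise least and greatest points of $Q$. Let $S_Q$ be the segment from $Q_0^+$ to $Q_1^-$. Its relative interior lies in the removed slab, and these segments are pairwise disjoint. Let $K$ be their union together with $0$ and $\mathbf 1=(1,\dots,1)$.

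Attach the interval $[0,\kappa^2]$ to $[0,1]^n$. Attach the lower and upper halves of the interval of $Q$ to $Q_0$ and $Q_1$. Define $\nu(0)=0$ and $\nu(\mathbf 1)=\kappa^2$, and on $S_Q$ let $\nu$ be the midpoint of the interval of $Q$. If $Q$ has level $j$, then $\nu$ oscillates by at most $\theta^n2^{-j}$ on $K\cap Q$. If $j=J$, then $K\cap Q=\{Q^-,Q^+\}$.

We first show that

$$|\nu(x)-\nu(Q^\pm)|\le C\theta^n\|x-Q^\pm\|^n\qquad(x\in K\cap Q). \tag{6.2}$$

For $x\ne Q^\pm$, let $j$ be the level of the smallest box containing both points. Either $j=J$ and $x$ is the opposite corner, or $x$ lies outside the child containing $Q^\pm$. In both cases $\|x-Q^\pm\|\ge c2^{-j/n}$, which gives (6.2).

Next we show that

$$|\nu(x)-\nu(y)|\le C\|x-y\|^n\qquad(x,y\in K). \tag{6.3}$$

Let $Q$, of level $j$, be the smallest box containing $x$ and $y$.

- If $j=J$, use (6.2).
- If $x,y$ lie in different children, then $\|x-y\|\ge c\theta2^{-j/n}$, which suffices.
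- If both lie on $S_Q$, the left side is zero.
- Otherwise, up to symmetry, $x\in Q_0$ and $y\in S_Q$. Looking at the splitting coordinate, we find $\|x-y\|\ge c\theta\|y-Q_0^+\|$. Hence $\theta\|x-Q_0^+\|\le C\|x-y\|$. Since $\nu(y)=\nu(Q_0^+)$, inequality (6.2) applies.

*Step 2: closing the loop.* Let $e=\mathbf 1/\sqrt n$ and let $e'$ be a unit vector orthogonal to $e$. Write $[s,t]=se+te'$, and put $R=10\sqrt n$ and $z=[0,R]$. Consider the polygonal lines with vertices
$$\Gamma^+:\ \mathbf 1,\ [R,0],\ [R,R-\kappa],\ [0,R-\kappa],$$
$$\Gamma^-:\ [0,R+\kappa],\ [-R,R+\kappa],\ [-R,0],\ 0.$$
Set $\nu=\kappa^2$ on $\Gamma^+$ and $\nu=0$ on $\Gamma^-$. Let $K'$ be $K\cup\Gamma^+\cup\Gamma^-$ with the open ball $B(z,1)$ removed.

Inequality (6.3) persists on $K'$. Indeed, for $x\in K$ we have $\operatorname{dist}(x,\Gamma^+)=\|x-\mathbf 1\|$ and $\operatorname{dist}(x,\Gamma^-)=\|x\|$. Also, the parts of $\Gamma^+$ and $\Gamma^-$ in $K'$ are at distance at least $1/2$. Let $W$ be the Whitney extension of $\nu|_{K'}$ with $p=n$.

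Fix a semialgebraic $C^n$ function $\zeta$ equal to $1$ on $B(z,1)$ and to $0$ outside $B(z,2)$. With $t=\langle x,e'\rangle-R$, define
$$P=\tfrac12\zeta\,t|t|+\max\{0,\|x\|-3R\}^2,\qquad F=(1-\zeta)W+\zeta\,(\tfrac12\kappa^2-\kappa t)+\epsilon^2\langle e,x\rangle.$$
These functions have the stated properties. The function $\frac12t|t|-\kappa t+\frac12\kappa^2$ has critical points $t=-\kappa$ and $t=\kappa$, with values $\kappa^2$ and $0$. It follows that
$$f=\nu+\epsilon^2\langle e,\cdot\rangle\quad\text{and}\quad\nabla f=\epsilon^2e\qquad\text{on }K\cup\Gamma^+\cup\Gamma^-,$$
while $f(z)=\kappa^2/2$ and $\nabla f(z)=-\kappa e'+\epsilon^2e$. None of these gradients is zero.

*Step 3: the sequence.* Go from $0$ to $\mathbf 1$ by the following recursive rule. To cross a box $Q$, cross $Q_0$, follow $S_Q$ in steps of length at most $\epsilon$, and cross $Q_1$. A box of level $J$ is crossed in one step. Then follow $\Gamma^+$ in steps of length at most $\epsilon$, move to $z$, move to $[0,R+\kappa]$, and follow $\Gamma^-$ in the same way. Repeat this cycle.

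The two steps adjacent to $z$ have displacement $\kappa e'$ and decrease $f$ by $\kappa^2/2$, so they satisfy (6.1). Every other step has length at most $C\epsilon$ and changes $f$ by at most $C\epsilon^2$. So it satisfies (6.1) when $\epsilon$ is small. Finally, $f(\mathbf 1)-f(0)\ge\kappa^2$, $\|\nabla f(z)\|\ge\kappa$, and $\kappa\ge c\log^{-n/2}(1/\epsilon)$. □

**Theorem 6.2** *Let $1<p<n$, and write $p=j+\alpha$ as above. There are a coercive $C^{j,\alpha}$ function $f$ on $\mathbb R^n$ and a noncritical point $z$ with the following property. For every sequence of positive errors with*
$$\sum_k\epsilon_k^{\max\{1,p/2\}}=+\infty,$$
*some bounded sequence generated by (IPAQ) visits $z$ infinitely often.*

*Proof* Assouad (1983) proved that $[0,1]$ with the metric $|t-s|^{1/p}$ has a bi-Lipschitz embedding in $\mathbb R^n$ when $1<p<n$. Thus there are a curve $\gamma$ and a constant $L$ with
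$$|t-s|\le\|\gamma(t)-\gamma(s)\|^p\le L|t-s|.$$
Choose $z$ off the curve and $A>\max_t\|z-\gamma(t)\|^2$. Extend the function $\gamma(t)\mapsto At$ by Whitney's theorem. Modify the extension near $z$ with a smooth cutoff, and add a smooth coercive function that vanishes on a large ball. This gives a coercive $f\in C^{j,\alpha}$ with
$$f(\gamma(t))=At,\qquad\nabla f(\gamma(t))=0,\qquad f(z)=A/2,\qquad\nabla f(z)=\gamma(1)-z\ne0.$$

Start at $\gamma(0)$. If the point at iteration $k$ is $\gamma(t)$ with $t<1$, move to $\gamma(t')$, where
$$t'=\min\big\{1,\ t+c\min\{1,\epsilon_{k+1}\}^{\max\{1,p/2\}}\big\}.$$
This move satisfies (6.1) if $Ac+\frac12(Lc)^{2/p}<1$. By the divergence assumption, $\gamma(1)$ is reached after finitely many moves. Then move to $z$ and to $\gamma(0)$. Both moves satisfy (6.1) by the choice of $A$. Repeat indefinitely.

It remains to avoid the stop criterion. The function $f$ is not constant near any $\gamma(t)$, so each $\gamma(t)$ is a limit of noncritical points. The conditions (6.1) are open in $(x,y)$, and each term of the sequence occurs in at most two steps. We may therefore replace every term on the curve by a sufficiently close noncritical point. □

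**Remark 6.1** Take $p=n-1+\alpha$ with $0<\alpha<1$, and $\epsilon_k=1/\log(k+1)$. Then Theorem 5.2(ii) fails with $C^{n-1,\alpha}$ in place of $C^{n-1,1}$. Taking $p=3/2$ shows that, for $n\ge2$ and without a further assumption on $f$, no sequence violating (1.1) can be admitted in Theorem 4.3 of Papa Quiroz et al. (2023).

## 7 Application to location theory: a traveler who keeps making mistakes

In the world tour model of Papa Quiroz et al. (2023), $f(x)$ measures the dissatisfaction of a traveler at location $x$, and $q(x,y)$ is the cost of a trip. We take the disutility of that cost to be $q^n$. On a map, where $n=2$, this is their quadratic disutility.

Suppose that the traveler picks each destination optimally up to $\epsilon_{k+1}$:

$$f(x^{k+1})+\frac{\lambda_{k+1}}2q^n(x^k,x^{k+1})\le\inf_y\Big\{f(y)+\frac{\lambda_{k+1}}2q^n(x^k,y)\Big\}+\epsilon_{k+1}. \tag{7.1}$$

Unlike the main step of (IPAQ), this rule compares all destinations. In return, no continuity or structure of $f$ is needed. We call $\bar x$ a *stationary trap* if
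$$f(\bar x)\le f(y)+\frac{\lambda_+}2q^n(\bar x,y)\quad\text{for all }y.$$

**Theorem 7.1** *Let $n\ge2$. Assume (H₁), (H₂), (H₃), and let $\{x^k\}$ satisfy (7.1).*

*(i) For each $T$ there are $C,\epsilon^*>0$ such that $f(x^0)\le T$ and $\sup_k\epsilon_k\le\epsilon\le\epsilon^*$ imply (5.9) and $\limsup q(x^k,x^{k+1})\le C/\log(1/\epsilon)$.*

*(ii) If $\epsilon_k\to0$ and $\liminf f(x^k)<+\infty$, then $\{f(x^k)\}$ converges, and every accumulation point $\bar x$ is a stationary trap. In particular, $0\in\hat\partial f(\bar x)$.*

*Proof* Taking $y=x^k$ in (7.1) gives $f(x^{k+1})\le f(x^k)-aq_k^n+\epsilon_{k+1}$. By the triangle inequality, (7.1) also gives

$$f(x^{k+1})\le f(y)+\frac{\lambda_+}2\big(q_k+q(x^{k+1},y)\big)^n+\epsilon_{k+1}\quad\text{for all }y. \tag{7.2}$$

(i) Let $E$ be the set of points $x^{k+1}$ with $f(x^k)<f(x^{k+1})\le T+2$. Its diameter is at most that of $\{f\le T+2\}$. For these indices $aq_k^n\le\epsilon$. So (7.2) and (H₃) give
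$$|f(x)-f(y)|\le M\|x-y\|^n+M\epsilon\qquad(x,y\in E),$$
with $M\ge1$ independent of $\epsilon$. Proposition 2.1 yields $|\mathcal N_\epsilon(f(E))|\le C/\log^n(1/\epsilon)$. Now apply Lemma 4.1 with $c_k=aq_k^n$.

(ii) Fix $T>\liminf f(x^k)$ and apply (i) from arbitrarily late indices with $f(x^k)\le T$. It follows that $\{f(x^k)\}$ converges and $q_k\to0$. Pass to the limit in (7.2) along a subsequence with $x^{k+1}\to\bar x$. Lower semicontinuity of $f$ and continuity of $q$ show that $\bar x$ is a stationary trap. Finally, $q^n(\bar x,y)=o(\|y-\bar x\|)$, so $0\in\hat\partial f(\bar x)$. □

## 8 Conclusions

For coercive functions on $\mathbb R^n$, $n\ge2$, that satisfy only (H₁)′, summability of the errors is exactly the condition that guarantees critical accumulation points for (IPAQ). If the function also has the composite form (H₄), vanishing errors suffice for accumulation points in the domain. Small persistent errors then leave a residual of order at most $\log^{-n/2}(1/\epsilon)$, and this order is optimal in the worst case.

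These results concern values and accumulation points, not convergence of the whole sequence. The lower bound for the residual uses a function that depends on $\epsilon$ and has a term that is only $C^{1,1}$. We do not know the optimal residual exponent when $n\ge3$, $q$ is Euclidean and $f$ itself is $C^{n-1,1}$.
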